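\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{thm}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{cor}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newcommand{\eop}{\hfill$\blacksquare$\medskip}
\newcommand{\Nw}{\mathcal N}
\newcommand{\Sw}{\mathcal S}
\newcommand{\Ew}{\mathcal E}
\newcommand{\Ot}{\tilde O}
\newcommand{\sgn}{\operatorname{sgn}}
\newcommand{\head}[1]{\medskip\noindent\textbf{#1}}

\title{Limits and fluctuations of financial replicator dynamics\\ with finite-network clearing}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the growing financial network of Saha and Kavitha, in which agents choose between a risky and a less risky strategy by imitation. Their convergence theorem replaces all returns by infinite-network limits, requires a small senior debt, and leaves convergence to a mixed limit as a conjecture. We analyse the dynamics driven by the clearing vectors of the finite random networks themselves, with a fixed connection probability and boundedly many entrants and switchers per round. The fraction of less risky agents converges almost surely, at any level of senior debt, whenever an explicit function has finitely many zeros. For small senior debt no such condition is needed. We prove the mixed-limit conjecture, apart from an exponentially unlikely event on which one group stays bounded; this exception cannot be removed in general. At a non-degenerate mixed limit with positive returns, a network of size $n$ is displaced from the limit by an explicit nonzero multiple of $n^{-1/2}$, and has Gaussian fluctuations of order $n^{-3/4}$. The limiting returns miss both effects. Two examples with larger senior debt show that perfect observations can produce a mixed limit, and can make a majority default in a positive fraction of the rounds.
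\end{abstract}

\noindent\textbf{Keywords:} Replicator dynamics, Clearing vector, Stochastic approximation, Central limit theorem, Systemic risk, Financial network.

\noindent\textbf{JEL Classification:} C73, G11.

\section{Introduction}

We consider agents that lend to one another and invest outside the network, round after round. An agent hit by a shock may fail to repay, and its creditors may then fail as well. The payments actually made form a clearing vector, which solves a fixed point equation on the liability graph \cite{EN,AOT}. Between rounds, agents compare returns and imitate the more successful strategy. The composition of the network therefore determines the losses, and the losses change the composition.

Saha and Kavitha \cite{SK}, extending \cite{SK0}, introduced the model studied here. They replace the returns of every round by the large-network limits of \cite{KSJ,SKfp}; we call the resulting process the \emph{reduced model}. Their main result \cite[Theorem 2]{SK} states that the reduced model converges almost surely to a pure state. It assumes that the senior debt can be paid even after a shock. It also omits the case in which the drift points towards an interior discontinuity from both sides. They conjecture convergence to that point, and they conjecture that their ordinary differential equation (ODE) solution remains valid for larger senior debt.

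Discontinuous drifts can be treated by differential inclusions \cite{BHS,NY}. The closest recent result is that of Vyas, Das, Kavitha and Roy \cite{VDKR}, who prove almost sure convergence, possibly to a discontinuity, for two-action games in which each player chooses once. Related imitation and branching models appear in \cite{AR,Ag}. Inclusions are well suited to locating the possible limits of the reduced model, and we claim no novelty for that step. They do not by themselves exclude repelling limits. Moreover, in a finite network the drift depends on the network size and is defined through a random fixed point. Limit theorems for a single large network, such as \cite{SKfp,ACS,AW}, do not address this feedback.

We work with the finite-network returns throughout, and obtain the following.
\begin{enumerate}
\item[i)] We estimate the probability that one strategy beats the other, uniformly in the composition of the network. We also resolve its jump at a non-degenerate threshold, in a window of width $n^{-1/2}$ (Theorem \ref{T1}).
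\item[ii)] We prove almost sure convergence for any senior debt, provided an explicit function $H$ has finitely many zeros. For small senior debt the proviso can be dropped. When the drift is non-degenerate, the limit predicted by the ODE is selected with probability exponentially close to one in the initial size, and non-degenerate interior repellers are avoided (Theorem \ref{T2}). This proves the mixed-limit conjecture, except on the event that one group stays bounded (Corollary \ref{C1}).
\item[iii)] At a non-degenerate mixed limit we find an almost sure $n^{-1/2}$ correction and a central limit theorem at scale $n^{-3/4}$. The reduced model instead converges at rate $O(\log n/n)$ (Theorem \ref{T3}).
\item[iv)] For larger senior debt, the threshold structure behind the second conjecture can be reversed. Perfect observations can then lead to a mixed limit and to recurrent mass default (Section \ref{sec:ex}).
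\end{enumerate}

Several of our tools are classical. The crossing argument follows the study of urns in \cite{HLS}, and exponential selection estimates are known as lock-in bounds \cite{Bo}. Avoidance of repellers and growth on survival are studied for smooth drifts in \cite{Pe,BST}. Near a threshold our process resembles the walks with time-dependent drift of \cite{MV}. For the clearing vector we use the idea of Dobrushin's contraction coefficient.

\head{Organization:} Section \ref{sec:net} describes one round and Section \ref{sec:app} approximates its outcome. Section \ref{sec:dyn} contains the convergence theorem, and Section \ref{sec:fl} studies the mixed limits. Section \ref{sec:ex} gives the examples. Proofs are in the Appendix.

\section{Finance Network}\label{sec:net}

The parameters are the wealth $w>0$, the senior debt $v\ge0$, the inter-lending fraction $\alpha\in(0,1)$, the probability $\delta\in(0,1)$ of an upward move, the connection probability $p\in(0,1]$, and the rates
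\[
-1\le d<r_s\le r_b<u .
\]
Here $r_s$ is the risk-free rate, $r_b$ is the borrowing rate, and $u,d$ are the two risky rates.

\head{Two strategies:} A round has $n$ agents. Of these, $n_1=n\epsilon$ form the less risky group $G_1$, and $m=n_2=n(1-\epsilon)$ form the risky group $G_2$. An agent of $G_1$ places $w\epsilon$ in the risk-free asset and lends to $G_2$. An agent of $G_2$ borrows from both groups, lends within $G_2$, and places $w(1+\epsilon)$ in a risky asset.

\head{Initial investment phase:} For $j\in G_2$ and $i\ne j$, let $I_{ji}$ indicate that $j$ borrows from $i$. These are independent Bernoulli$(p)$ variables. Put $A_{ij}=I_{ji}/(mp)$ and $A_{jj}=0$. As in \cite{SK}, each agent of $G_2$ has liability $y$, and an agent $i\in G_k$ receives $c_kA_{ij}$ times the payment of $j$, where\footnote{These are the weights used in equation (7) and in the Appendix of \cite{SK}: the principals in its equation (4), with interest, divided by $y$. Like \cite{SK}, we keep $y$ and the outside investments deterministic given $\epsilon$.}
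\[
y=\frac{w(\alpha+\epsilon)(1+r_b)}{1-\alpha},\qquad
c_1=\frac{(1-\alpha)(1-\epsilon)}{\alpha+\epsilon},\qquad
c_2=\frac{\alpha(1+\epsilon)}{\alpha+\epsilon}.
\]
Note that $c_2\le1$, with equality only at $\epsilon=0$.

\head{Returns and clearing vectors:} Independently of one another and of the graph, agents of $G_2$ are \emph{up} with probability $\delta$ and \emph{down} otherwise. The risky asset of $j$ pays $K_j=k_u:=w(1+\epsilon)(1+u)$ or $K_j=k_d:=w(1+\epsilon)(1+d)$ accordingly. A clearing vector solves
\begin{equation}\label{clear}
X_j=\min\{(K_j+c_2Z_j-v)^+,\,y\}\quad(j\in G_2),\qquad Z_i:=\sum_{j\in G_2}A_{ij}X_j .
\end{equation}
A solution exists by Brouwer's theorem. If there are several, any measurable choice is allowed. The returns are
\begin{equation}\label{ret}
R^1_i=\big(w\epsilon(1+r_s)+c_1Z_i-v\big)^+,\qquad R^2_j=(K_j+c_2Z_j-v-y)^+ .
\end{equation}
The pair $(i,j)\in G_1\times G_2$ is \emph{won} by $i$ if $R^1_i\ge R^2_j$, and by $j$ otherwise; this is the tie rule of \cite{SK}. Let $Q$ be the fraction of these pairs won by $G_1$, and let $q=q(n_1,n_2)=E[Q]$. If a group is empty, set $Q=1$. Let $P^d$ be the fraction of $G_2$ that defaults, that is, has $X_j<y$.

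\section{Asymptotic approximation}\label{sec:app}

Below, $C$ and $\gamma$ are positive constants that do not depend on the network size and may change from line to line. We write $\Ot(b_n)$ for $O(b_n\log^Cn)$.

Put $\phi_u(z)=\min\{(k_u+c_2z-v)^+,y\}$ and define $\phi_d$ likewise. Suppose that a fraction $\pi\in(0,1)$ of $G_2$ is up and pays in full. The average payment $x=x(\epsilon,\pi)$ is then the unique solution of the contraction equation
\begin{equation}\label{xdef}
x=\pi y+(1-\pi)\phi_d(x).
\end{equation}
Define
\[
s_1=w\epsilon(1+r_s)+c_1x-v,\qquad s_2=k_u+c_2x-v-y,\qquad H(\epsilon,\pi)=s_2-s_1^+ .
\]
Unless $\pi$ is displayed, we take $\pi=\delta$. Using $y-c_2y=w\epsilon(1+r_b)$, equation \eqref{xdef} gives $y-x=(\alpha+\epsilon)\ell$, where
\begin{align}
\ell&=(1-\delta)\min\left\{\frac{w(1+r_b)}{1-\alpha},\ \frac{\big(v-w(1+d)+w\epsilon(r_b-d)\big)^+}{\alpha\delta+\epsilon(1-\alpha+\alpha\delta)}\right\},\label{ell}\\
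s_1&=w(1+r_b)-v-w\epsilon(r_b-r_s)-(1-\alpha)(1-\epsilon)\ell,\label{s1}\\
s_2-s_1&=w(u-r_b)+w\epsilon(u-r_s)-(2\alpha-1+\epsilon)\ell .\label{gap}
\end{align}
Thus $H(\epsilon)$ is an explicit continuous function on $[0,1]$. Its sign will decide whether an up agent beats an agent of $G_1$. Accordingly, set
\[
q^\infty(\epsilon)=1-\delta\ \text{ if }H(\epsilon)>0,\qquad q^\infty(\epsilon)=1\ \text{ if }H(\epsilon)\le0 .
\]

\begin{definition}
A zero $a\in(0,1)$ of $H$ is a \emph{regular threshold} if, at $\epsilon=a$, we have $s_1\ne0$, $k_d+c_2x-v\notin\{0,y\}$ and $H'(a)\ne0$. It is of \emph{type I} if $s_1>0$ and of \emph{type II} if $s_1<0$.
\end{definition}

The first two conditions make $H(\epsilon,\pi)$ smooth near $(a,\delta)$. At a type I threshold, up agents and less risky agents have equal positive limiting returns. At a type II threshold, up agents are just solvent.

\begin{lemma}\label{L1}
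\begin{enumerate}
\item[a)] Fix all parameters except $u$, with $v\ne w(1+r_s)$. For all but finitely many $u$, the function $H$ has finitely many zeros in $[0,1]$, and each is a regular threshold.
\item[b)] Let $v\le w(1+d)$ and $\delta\ge1/2$. Then $H(0)>0$ and $H$ has at most one zero. It has a zero $\bar\epsilon\in(0,1)$ exactly when $H(1)<0$. That zero is regular of type I, with $H'(\bar\epsilon)<0$.
\item[c)] At any regular threshold, $\phi_d(x)<y$ and $\partial_\pi H>0$.
\end{enumerate}
\end{lemma}

\head{The window around a threshold:} Fix a regular threshold $a$, and evaluate all coefficients in this paragraph at $(a,\delta)$. Put $x_d=\phi_d(x)$, $\chi=1_{\{x_d>0\}}$, and
\[
\sigma^2=(\partial_\pi H)^2\,\frac{\delta(1-\delta)}{1-a},\qquad
\tau^2=\frac{1-p}{p}\cdot\frac{\delta y^2+(1-\delta)x_d^2}{1-a},\qquad
\vartheta=\frac{\delta c_2}{1-(1-\delta)c_2\chi}.
\]
Then $\sigma>0$, $\tau\ge0$ and $0<\vartheta<1$. The constant $\sigma$ measures the noise in the number of shocks, which is common to all agents. The constant $\tau$ measures the noise in one agent's set of debtors. Let $U,U_0,U_1,U_2$ be independent standard normal variables, with distribution function $\Phi$. Define
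\[
\Gamma(g_1,g_2)=\begin{cases}c_2g_2-c_1g_1&\text{for type I},\\ c_2\big(g_2-\vartheta E(g_2-\tau U)^+\big)&\text{for type II},\end{cases}
\]
which is Lipschitz and is monotone in each argument. Finally, let
\begin{align*}
\mathsf Q(\zeta)&=1-\delta\,P\big(H'(a)\zeta+\sigma U_0+\Gamma(\tau U_1,\tau U_2)>0\ \big|\ U_0\big),\\
\mathsf q(\zeta)&=E[\mathsf Q(\zeta)]=1-\delta\,E\,\Phi\Big(\frac{H'(a)\zeta+\Gamma(\tau U_1,\tau U_2)}{\sigma}\Big).
\end{align*}
The function $\mathsf q$ has range $(1-\delta,1)$ and bounded first and second derivatives. Its derivative never vanishes and has the sign of $-H'(a)$.

\begin{thm}\label{T1}{\bf[Finite networks]}
\begin{enumerate}
\item[a)] There is a constant $C$ such that, for all $n_1,m\ge1$, we have $q\ge1-\delta-C/m$, and
\[
|q-q^\infty(\epsilon)|\le C/m\qquad\text{whenever }|H(\epsilon)|>C\log m/\sqrt m .
\]
\item[b)] Let $a$ be a regular threshold and $\zeta=\sqrt n(\epsilon-a)$. Uniformly for $\epsilon$ in a neighbourhood of $a$,
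\[
q=\mathsf q(\zeta)+\Ot(n^{-1/2}).
\]
If $n\to\infty$ and $\zeta\to\zeta_0\in\mathbb R$, then $Q$ converges in law to $\mathsf Q(\zeta_0)$. Also, $P^d$ converges in law to $1-\delta$ for type I, and to $\mathsf Q(\zeta_0)$ for type II.
\end{enumerate}
\end{thm}

Part (a) is uniform as $\epsilon\to0$, although the contraction factor $c_2$ tends to one there. Its proof also identifies $q^\infty(\epsilon)$ with the function $q_\epsilon$ of \cite{SK}. Hence the zero $\bar\epsilon$ in Lemma \ref{L1}(b) is the threshold of that paper.

\section{Financial Replicator Dynamics}\label{sec:dyn}

\noindent\textbf{Dynamics:} Round $t$ has group sizes $n_1(t),n_2(t)$, total size $n(t)$, and fraction $\epsilon_t=n_1(t)/n(t)$. Write $n_0=n(0)$. A fresh graph and fresh shocks are drawn, and the returns are computed from \eqref{clear}--\eqref{ret}. Then $\Nw_t$ agents enter and $\Sw_t$ existing agents reconsider their strategy. The pairs $(\Nw_t,\Sw_t)$ are i.i.d.\ and independent of the other random inputs. We assume $\Nw_t+\Sw_t\le J$ for a constant $J$, $\Sw_t\le n_0$, and $\nu:=E[\Nw]>0$.

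An entrant looks at a pair of agents of round $t$, drawn independently and uniformly. The switchers are drawn uniformly without replacement, and each looks at the pair formed by itself and an independent uniform agent. If both members of the pair use the same strategy, that strategy is adopted. Otherwise an entrant adopts the winner's strategy with probability $b_n\in[0,1]$, and the loser's with probability $1-b_n$. A switcher does the same with $b_s\in[0,1]$. These errors are independent, and all decisions use the data of round $t$.

\head{Analysis:} Let $E_t$ and $P_t$ denote conditioning on the history before the network of round $t$ is drawn. Put
\[
\beta_n=2b_n-1,\qquad \beta_s=2b_s-1,\qquad \beta=\beta_nE[\Nw]+\beta_sE[\Sw].
\]
Given the network, an entrant joins $G_1$ with probability $\epsilon+\beta_n\epsilon(1-\epsilon)(2Q-1)$. A switcher changes $n_1$ by an amount with mean $\beta_s\epsilon(1-\epsilon)(2Q-1)$ and second moment $\epsilon(1-\epsilon)$. Hence $W_t:=n_1(t+1)-n_1(t)$ satisfies
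\begin{equation}\label{drift}
E_t[W_t]=\nu\epsilon_t+\beta\epsilon_t(1-\epsilon_t)(2q_t-1),\qquad q_t:=q(n_1(t),n_2(t)).
\end{equation}
The reduced model has $q^\infty(\epsilon_t)$ in place of $q_t$. Up to a time change, its ODE is
\begin{equation}\label{ode}
\dot\epsilon=\kappa(\epsilon)\,\epsilon(1-\epsilon),\qquad\kappa(\epsilon):=\beta\big(2q^\infty(\epsilon)-1\big).
\end{equation}

Suppose $\beta\ne0$ and $\delta\ne1/2$. Let $\Ew=\{0,1\}\cup\{H=0\}$ if $\delta>1/2$, and $\Ew=\{0,1\}$ if $\delta<1/2$. When $\Ew$ is finite, it cuts $[0,1]$ into open intervals, on each of which $\kappa$ has a constant nonzero sign. A point of $\Ew$ is an \emph{attractor} if the ODE moves towards it on every adjacent interval, and a \emph{repeller} if the ODE moves away on every adjacent interval. The \emph{basin} of an attractor is the union of the point and its adjacent intervals. Our main result is the following.

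\begin{thm}\label{T2}{\bf[Convergence]}
Assume that $H$ has finitely many zeros, or that $\delta\le1/2$, or that $\beta=0$. By Lemma \ref{L1}(b), this holds whenever $v\le w(1+d)$.
\begin{enumerate}
\item[a)] The sequence $\epsilon_t$ converges almost surely to a limit $\epsilon_\infty$.
\end{enumerate}
Assume further that $\beta\ne0$ and $\delta\ne1/2$.
\begin{enumerate}
\item[b)] Almost surely $\epsilon_\infty\in\Ew$. If $\mathcal K$ is a compact subset of the basin of an attractor $a$, there are $C,\gamma>0$ such that
\[
P(\epsilon_\infty=a)\ge1-C\exp(-\gamma n_0)\qquad\text{for all }n_0\text{ and all }\epsilon_0\in\mathcal K .
\]
\item[c)] If a regular threshold $a$ is a repeller, then $P(\epsilon_\infty=a)=0$ from every initial state.
\item[d)] Let $a\in\{0,1\}$ with $H(a)\ne0$. For $a=0$ put $M_t=n_1(t)$ and $\rho=1+\kappa(0)/\nu$. For $a=1$ put $M_t=n_2(t)$ and $\rho=1-\kappa(1)/\nu$. Almost surely on $\{\epsilon_\infty=a\}$,
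\[
\text{either}\quad\sup_tM_t<\infty\qquad\text{or}\quad \frac{\log M_t}{\log t}\to\rho^+ .
\]
If $a$ is a repeller, only the first alternative occurs. If $0<b_n<1$, the first alternative almost surely means that $M_t=0$ eventually.
\end{enumerate}
\end{thm}

\head{Mixed limit:} In the case left open in \cite{SK}, Lemma \ref{L1}(b) gives $\Ew=\{0,\bar\epsilon,1\}$. Both endpoints are repellers at which $H\ne0$, and $\bar\epsilon$ has basin $(0,1)$. Theorem \ref{T2} therefore yields the following.

\begin{cor}\label{C1}
Let $v\le w(1+d)$, $\delta>1/2$, $\beta<0$ and $H(1)<0$. Almost surely, either $\epsilon_t\to\bar\epsilon$ or one group stays bounded. The latter event has probability at most $C\exp(-\gamma n_0)$, uniformly for $\epsilon_0$ in a compact subset of $(0,1)$. If $0<b_n<1$, it coincides almost surely with the extinction of a group.
\end{cor}

\noindent\textbf{Remarks:} i) The exceptional event is needed. If $0<b_s<1$ and $E[\Sw]>0$, a group can lose a member and gain none in every round until it is empty. An empty group stays empty.

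ii) Theorem \ref{T2} and Corollary \ref{C1} also hold for the reduced model, in which the conjecture was posed. The changes to the proof are given at the end of the Appendix.

\section{Mixed limits and their fluctuations}\label{sec:fl}

Let $\delta>1/2$ and $\beta\ne0$, and let $a$ be a regular threshold. Define $\zeta^*$ by $\mathsf q(\zeta^*)=1/2$, and put
\begin{align*}
\Lambda&=-2\beta a(1-a)\,\mathsf q'(\zeta^*),\\
V&=a(1-a)E[\Nw+\Sw]+4a^2(1-a)^2\operatorname{Var}\big(\mathsf Q(\zeta^*)\big)\,
E\big[(\beta_n\Nw+\beta_s\Sw)^2-\beta_n^2\Nw-\beta_s^2\Sw\big].
\end{align*}
The sign of $\Lambda$ is that of $\beta H'(a)$. So $a$ is an attractor if $\Lambda>0$ and a repeller if $\Lambda<0$. The second term of $V$ arises because all decisions of a round are based on the same network.

\begin{thm}\label{T3}{\bf[Rate and fluctuations]}
Under the assumptions of Theorem \ref{T2}, let $\delta>1/2$ and let the regular threshold $a$ be an attractor. Put $\Omega_a=\{\epsilon_\infty=a\}$.
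\begin{enumerate}
\item[a)] Almost surely on $\Omega_a$,
\[
\epsilon_t=a+\frac{\zeta^*}{\sqrt{n(t)}}+O\big(t^{-3/4}\sqrt{\log t}\big).
\]
\item[b)] If $P(\Omega_a)>0$, then $V>0$ and, conditionally on $\Omega_a$,
\[
n(t)^{3/4}\Big(\epsilon_t-a-\frac{\zeta^*}{\sqrt{n(t)}}\Big)\ \Longrightarrow\ \sqrt{\frac{V}{2\Lambda}}\ U .
\]
\item[c)] Almost surely on $\Omega_a$, the empirical distribution of the default fractions $P^d_0,\dots,P^d_t$ converges weakly. The limit is the point mass at $1-\delta$ for type I, and the law of $\mathsf Q(\zeta^*)$ for type II.
\item[d)] In the reduced model, by contrast, $\epsilon_t=a+O(\log t/t)$ almost surely on $\Omega_a$.
\end{enumerate}
\end{thm}

\noindent\textbf{Remarks:} For type I, put $\Sigma^2=\sigma^2+(c_1^2+c_2^2)\tau^2$ and $z_\delta=\Phi^{-1}(1/(2\delta))>0$. Then $\mathsf q(\zeta)=1-\delta\Phi(H'(a)\zeta/\Sigma)$, so
\[
\zeta^*=\frac{\Sigma z_\delta}{H'(a)}\ne0,\qquad
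\Lambda=\frac{2\beta\delta a(1-a)H'(a)\Phi'(z_\delta)}{\Sigma}.
\]
The exact order of convergence is thus $t^{-1/2}$. In Corollary \ref{C1} we have $\zeta^*<0$, so a trajectory that converges to $\bar\epsilon$ eventually stays strictly below it. The displacement increases as $p$ decreases, whereas the reduced model does not depend on $p$.

\section{Larger senior debt}\label{sec:ex}

For $v\le w(1+d)$, the ODE solution in \cite[equations (20)--(21)]{SK} uses $\kappa=\beta(1-2\delta)$ below a threshold and $\kappa=\beta$ above it. Perfect observations then give only pure attractors. The same solution was conjectured for $w(1+d)<v<w(1+u)$. By \eqref{ode}, its logistic form remains valid between zeros of $H$. However, the order of the two regimes can be reversed, so the conjecture fails with that choice of $\kappa$.

In both examples below, take
\[
w=1,\quad\alpha=\delta=0.9,\quad u=0.15,\quad d=-0.3,\quad r_s=0.05,\quad b_n=b_s=1 ,
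\]
with any $p\in(0,1]$. Observations are perfect, so $\beta>0$. In both examples the second entry of the minimum in \eqref{ell} is positive and strictly smaller than the first, on all of $[0,1]$.

\head{A mixed limit with perfect observations:} Let $r_b=0.14$ and $v=0.9$. Then $\ell<0.04$ and $s_1>0$ on $[0,1]$, and
\[
H(\epsilon)=\frac{470\epsilon^2+349\epsilon-79}{100(81+91\epsilon)} .
\]
The only zero in $[0,1]$ is $a\approx0.182$. It is regular of type I, and $H'(a)>0$. So $a$ is an attractor with basin $(0,1)$. By Theorem \ref{T2}, $\epsilon_t\to a$ almost surely unless a group stays bounded. That exception has probability exponentially small in $n_0$, for $\epsilon_0$ in a compact subset of $(0,1)$.

\head{Recurrent mass default:} Let $r_b=0.06$ and $v=1.12$. Now $s_1<0$ on $[0,1]$, and
\[
H(\epsilon)=\frac{3(33\epsilon^2+20\epsilon-9)}{20(81+91\epsilon)} .
\]
The only zero in $[0,1]$ is $a\approx0.301$. It is regular of type II and is again an attractor with basin $(0,1)$. The variable $\mathsf Q(\zeta^*)$ has mean $1/2$ and tends to $1$ as $U_0\to-\infty$. By Theorem \ref{T3}(c), almost surely on $\Omega_a$, half of the risky agents default on time average. Moreover, for every $\theta<1$, the rounds with $P^d_t>\theta$ have positive lower density. Since $\frac34(1-a)>\frac12$, a majority of \emph{all} agents default in a positive fraction of the rounds. This example uses the rule that ties, including ties at return zero, favour $G_1$.

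\section{Conclusions}

Under the conditions of Theorem \ref{T2}, imitation based on finite-network returns converges, and the conjectured mixed limit is reached unless a group stays bounded. At a regular mixed limit, the limiting returns give the correct limit point but the wrong rate. With larger senior debt, perfect observations guarantee neither a pure limit nor the avoidance of mass default. We have not treated sparse graphs, fluctuations at non-regular thresholds, or the variant of \cite{SK} in which defaulters leave.

\section{Appendix}

\subsection{Proofs for the asymptotic approximation}

\noindent\textbf{Proof of Lemma \ref{L1}:}
(a) Neither $x$ nor $s_1$ depends on $u$. So $H(\epsilon)=w(1+\epsilon)(u-u_0(\epsilon))$ for a function $u_0$ that does not depend on $u$.

If $k_d+c_2x-v=y$, then $x=y$, and so $w\epsilon(r_b-d)=w(1+d)-v$. If $k_d+c_2x-v=0$, then $x=\delta y$, and so $k_d+\delta c_2y=v$. Each equation holds for at most one $\epsilon$. Between these points, $\ell$ is one of three rational functions, none with a pole in $[0,1]$. The corresponding rational expression \eqref{s1} equals $w(1+r_s)-v\ne0$ at $\epsilon=1$. Hence $s_1$ has finitely many zeros.

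Remove all these points, together with $0$ and $1$. On each remaining interval $u_0$ is rational, so it has finitely many critical values. It suffices that $u$ avoid these values and the values of $u_0$ at the removed points.

(b) Here $B(\epsilon):=v-w(1+d)+w\epsilon(r_b-d)\le w\epsilon(r_b-d)$. Hence $(1-\alpha)\ell<(1-\delta)w(r_b-d)$, and the first entry of the minimum in \eqref{ell} is strictly larger than the second. By \eqref{s1},
\[
s_1\ge w\epsilon(r_s-d)+w\delta(1-\epsilon)(r_b-d)>0 .
\]
So $H$ is given by \eqref{gap}, and $H(0)=w(u-r_b)>0$. At a zero we must have $B>0$ and $2\alpha-1+\epsilon>0$. Near such a point,
\[
\frac{H(\epsilon)}\epsilon=\frac{w(u-r_b)}\epsilon+w(u-r_s)-(1-\delta)\,\frac{B(\epsilon)}\epsilon\cdot\frac{2\alpha-1+\epsilon}{\alpha\delta+\epsilon(1-\alpha+\alpha\delta)} .
\]
The factor $B(\epsilon)/\epsilon$ is positive and nondecreasing. The last fraction is positive, and its derivative has the sign of $(1-\alpha)(1-2\alpha(1-\delta))>0$. Thus $H'<0$ at every zero, and the claims follow.

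(c) If $\phi_d(x)=y$, then $x=y$ and $s_2\ge k_u-k_d>0$. Also $\ell=0$, so $s_2>s_1$ by \eqref{gap}. This contradicts $H(a)=0$. Hence $x_d<y$, and \eqref{xdef} gives
\[
\partial_\pi x=\frac{y-x_d}{1-(1-\delta)c_2\chi}>0 .
\]
For type II, $\partial_\pi H=c_2\partial_\pi x$. For type I, $\partial_\pi H=(c_2-c_1)\partial_\pi x$, and $c_2-c_1=(2\alpha-1+a)/(\alpha+a)$ is positive by \eqref{gap}. \eop

\noindent\textbf{Proof of Theorem \ref{T1}(a):}
We may assume that $m$ is large. All constants are uniform in $\epsilon$. Fix $i_0\in G_1$, and put $S=G_2\cup\{i_0\}$ and $\eta=\log m/\sqrt m$. By Hoeffding's inequality, outside an event of probability at most $Cm^2\exp(-\gamma\log^2m)$, all $i,i'\in S$ satisfy
\[
\Big|\sum_{j\text{ up}}A_{ij}-\delta\Big|+\Big|\sum_{j\text{ down}}A_{ij}-(1-\delta)\Big|\le\eta,\qquad
\sum_j(A_{ij}-A_{i'j})^+\le1-p+\eta .
\]
Assume these bounds, and take any solution of \eqref{clear}. Write $\phi_j$ for $\phi_u$ or $\phi_d$, according to the shock of $j$. Put
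\[
F=\delta\phi_u+(1-\delta)\phi_d,\qquad F_0=\delta y+(1-\delta)\phi_d .
\]
The map $F_0$ is a $(1-\delta)$-contraction with fixed point $x$.

\emph{Step 1: the claims are nearly equal.} Let $z$ and $z'$ be the minimum and the maximum of $Z_i$ over $S$. Then $0\le X_j-\phi_j(z)\le z'-z$. Subtracting the two rows that attain $z'$ and $z$ gives
\[
z'-z\le2y\eta+(1-p+\eta)(z'-z).
\]
Since $p>0$, it follows that
\begin{equation}\label{scalar}
Z_i=z+O(\eta)\quad(i\in S),\qquad z=F(z)+O(\eta).
\end{equation}

\emph{Step 2: if some agent of $G_2$ has a positive return, then $Z_i=x+O(\eta)$ on $S$.} In this case $\phi_u(z)=y-O(\eta)$. So $z=F_0(z)+O(\eta)$, and the contraction property gives the claim.

\emph{Step 3: if no agent of $G_2$ has a positive return, then $s_2\le C\eta$.} An up agent exists because $\eta<\delta$. Thus $k_u+c_2z-v\le y$, that is, $c_2(x-z)\ge s_2$. Suppose $s_2>0$. Since $c_2\le1$, we get $z\le x-s_2$ and $F(x-s_2)=F_0(x-s_2)$. The map $r\mapsto r-F(r)$ is nondecreasing, so
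\[
z-F(z)\le x-s_2-F_0(x-s_2)\le-\delta s_2 .
\]
Now apply \eqref{scalar}.

\emph{Step 4: comparisons.} Suppose that a down agent has a positive return. By Step 2, $s_d:=k_d+c_2x-v-y\ge-C\eta$. Hence $y-x=O(\eta)$ by \eqref{xdef}, and
\[
s_1-s_d=w(r_b-d)+w\epsilon(r_s-d)+O(\eta)\ge w(r_b-d)/2 .
\]
So no down agent beats $i_0$. If an up agent beats $i_0$, Step 2 gives $H\ge-C\eta$. Conversely, let $H>C\eta$ with $C$ large. Then $s_2\ge H>C\eta$, so Steps 3 and 2 give $Z_i=x+O(\eta)$ on $S$, and every up agent beats $i_0$.

A fixed agent of $G_2$ is up with probability $\delta$. Averaging over pairs proves (a). The limiting returns of \cite{SK} satisfy \eqref{scalar} with $\eta=0$, and Steps 2--4 then give $q_\epsilon=q^\infty(\epsilon)$. \eop

\noindent\textbf{Proof of Theorem \ref{T1}(b):}
Near $a$ we have $|H(\epsilon)|\ge\gamma|\epsilon-a|$ and $m\ge\gamma n$. If $|\zeta|>\log^2n$, part (a) gives $q=q^\infty(\epsilon)+O(1/n)$. Gaussian tail bounds give the same estimate for $\mathsf q(\zeta)$. So assume $|\zeta|\le\log^2n$.

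Call an event \emph{negligible} if its probability is $O(n^{-k})$ for every $k$. Let $\pi$ be the fraction of up agents in $G_2$. Outside a negligible event, $|\pi-\delta|\le\log n/\sqrt n$. We condition on shocks with this property until the end of Step 3.

\emph{Step 1: expansion of the clearing vector.} Let $\hat x_j$ be the value at $(a,\delta)$ of $y$ if $j$ is up, and of $x_d$ if $j$ is down. For every agent $i$, define
\[
e_i=\sum_{j\in G_2\setminus\{i\}}(A_{ij}-1/m)\,\hat x_j .
\]
This depends only on row $i$ of $A$, so the $e_i$ are independent. If $p=1$, then $e_i=0$ and $\tau=0$. Otherwise $\sqrt n\,e_i$ is a sum of independent centred terms of size $O(n^{-1/2})$, with variance $\tau^2+\Ot(n^{-1/2})$. In either case the distribution functions of $\sqrt n\,e_i$ and $\tau U$ differ uniformly by $\Ot(n^{-1/2})$, by the Berry--Esseen theorem. Integrate this bound over $[-\log n,\log n]$, and use Hoeffding's inequality and Gaussian tails outside. For every $1$-Lipschitz $f$ we obtain
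\begin{equation}\label{wass}
Ef(e_i)=Ef(\tau U/\sqrt n)+\Ot(1/n).
\end{equation}

Near $a$, the constant $c_2$ is bounded away from one. So there is a unique $z$ with
\begin{equation}\label{zdef}
z=E\big[\pi\phi_u(z+\tau U/\sqrt n)+(1-\pi)\phi_d(z+\tau U/\sqrt n)\big].
\end{equation}
Since $s_2\ge0$ at $(a,\delta)$, the number $x(a,\delta)$ solves \eqref{zdef} up to $\Ot(n^{-1/2})$. Hence $z=x(a,\delta)+\Ot(n^{-1/2})$. We claim that, outside a negligible event,
\begin{equation}\label{exp}
\Delta:=\max_i|Z_i-z-e_i|=\Ot(1/n).
\end{equation}

Put $\theta_j=\phi_j(z+e_j)-\hat x_j$, so that $|\theta_j|\le|e_j|+\Ot(n^{-1/2})$. For fixed $i$, the variables $A_{ij}\theta_j$ with $j\ne i$ are independent, because they use distinct entries of row $i$ and distinct rows $j$. Truncate each $e_j$ at $\pm\log n/\sqrt n$, which changes it only on a negligible event. Each term $A_{ij}\theta_j$ is then $\Ot(n^{-3/2})$. By Hoeffding's inequality, outside a negligible event and for all $i$,
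\begin{align*}
\sum_{j\ne i}A_{ij}\phi_j(z+e_j)&=e_i+\frac1m\sum_{j\ne i}\hat x_j+\sum_{j\ne i}A_{ij}\theta_j\\
&=e_i+\frac1m\sum_{j\ne i}E\phi_j(z+e_j)+\Ot(1/n)\ =\ e_i+z+\Ot(1/n).
\end{align*}
The last equality uses \eqref{wass} and \eqref{zdef}. Compare this with $Z_i=\sum_jA_{ij}\phi_j(Z_j)$. Outside a negligible event all row sums of $A$ are $1+o(1)$, so $\Delta\le c_2(1+o(1))\Delta+\Ot(1/n)$. This proves \eqref{exp}.

\emph{Step 2: who wins.} By \eqref{exp} and Lemma \ref{L1}(c), all down agents default and lose their comparisons. We show that an up agent $j$ beats $i\in G_1$ exactly when
\begin{equation}\label{win}
\sqrt n\,H(\epsilon,\pi)+\Gamma(\sqrt n\,e_i,\sqrt n\,e_j)+\Ot(n^{-1/2})>0 .
\end{equation}
The error term is random, but its bound is uniform outside a negligible event.

For type I, $\phi_u=y$ and $\phi_d$ is affine on a fixed neighbourhood of $x(a,\delta)$. Comparing \eqref{zdef} with \eqref{xdef} gives $z=x(\epsilon,\pi)+O(1/n)$. Both returns are positive, so
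\[
R^2_j-R^1_i=H(\epsilon,\pi)+c_2e_j-c_1e_i+\Ot(1/n).
\]
Evaluating $c_1,c_2$ at $a$ costs $\Ot(1/n)$, and \eqref{win} follows. No up agent defaults.

For type II, $R^1_i=0$. Put $\hat s=k_u+c_2z-v-y=\Ot(n^{-1/2})$, and write $r^-=\max\{-r,0\}$. For small $|r|$, we have $\phi_u(z+r)=y-(\hat s+c_2r)^-$, and $\phi_d(z+r)$ is affine with slope $c_2\chi$. Subtracting \eqref{xdef} from \eqref{zdef} gives
\[
\big(1-(1-\pi)c_2\chi\big)\big(z-x(\epsilon,\pi)\big)=-\pi E(\hat s+c_2\tau U/\sqrt n)^-+O(1/n).
\]
Also $H(\epsilon,\pi)=\hat s-c_2(z-x(\epsilon,\pi))$. Evaluating the coefficients at $(a,\delta)$, we get
\[
\sqrt n\,H(\epsilon,\pi)=T(\sqrt n\,\hat s)+\Ot(n^{-1/2}),\qquad T(r):=r+\vartheta E(r+c_2\tau U)^- .
\]
The slopes of $T$ lie in $[1-\vartheta,1]$. Agent $j$ wins when $k_u+c_2Z_j-v-y=\hat s+c_2e_j+\Ot(1/n)$ is positive, and defaults when this number is negative. Since $\Gamma(g_1,g_2)=-T(-c_2g_2)$, applying $T$ gives \eqref{win}. Default is described by the reverse strict inequality.

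\emph{Step 3: moments.} By Taylor's formula,
\[
\sqrt n\,H(\epsilon,\pi)=H'(a)\zeta+N_n+\Ot(n^{-1/2}),\qquad N_n:=\sqrt n\,(\pi-\delta)\,\partial_\pi H(a,\delta).
\]
Put $\psi(r)=P(r+\Gamma(\tau U_1,\tau U_2)>0)$. For fixed $k$, $E[Q^k]$ is the probability that $G_1$ wins $k$ independent uniform pairs. With probability $1-O(1/n)$ these involve $2k$ distinct agents, whose variables $e_i$ are independent. Because $\Gamma$ is monotone in each argument, we may replace the $\sqrt n\,e_i$ by independent copies of $\tau U$, one at a time, at a cost of $\Ot(n^{-1/2})$ in probability. Thus, up to $\Ot(n^{-1/2})$, the conditional mean of $Q^k$ given the shocks lies between the two numbers
\[
\big(1-\delta\,\psi(H'(a)\zeta+N_n\pm\eta_n)\big)^k ,
\]
for a deterministic $\eta_n=\Ot(n^{-1/2})$.

These are bounded monotone functions of $N_n\pm\eta_n$. By the Berry--Esseen theorem and $\sigma>0$, the distribution functions of $N_n\pm\eta_n$ and $\sigma U_0$ differ uniformly by $\Ot(n^{-1/2})$. Averaging over the shocks gives
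\[
E[Q^k]=E[\mathsf Q(\zeta)^k]+\Ot(n^{-1/2}).
\]
The case $k=1$ is the estimate for $q$. The moments on the right are continuous in $\zeta$, since they are Gaussian convolutions. As $0\le Q\le1$, convergence in law follows. For type II the same calculation applies to $P^d$. For type I, $P^d=1-\pi$ outside a negligible event. \eop

\subsection{Proofs for the dynamics}

We use without further mention that $n(t)/t\to\nu$ almost surely. We also use the martingale strong law: if $D_t$ are square-integrable martingale differences and $b_t\uparrow\infty$, then $\sum_{i<t}D_i=o(b_t)$ almost surely on $\{\sum_tE_t[D_t^2]/b_t^2<\infty\}$.

\medskip
\noindent\textbf{Proof of Theorem \ref{T2}(a) and (b):}
We have $\epsilon_{t+1}-\epsilon_t=(W_t-\Nw_t\epsilon_t)/n(t+1)$, which is at most $J/n(t)$ in absolute value. By \eqref{drift},
\[
E_t[\epsilon_{t+1}-\epsilon_t]=\frac{\beta\epsilon_t(1-\epsilon_t)(2q_t-1)}{n(t)}+O(n(t)^{-2}).
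\]
If $\delta\le1/2$, Theorem \ref{T1}(a) gives $(1-\epsilon_t)(2q_t-1)\ge-C/n(t)$. So if $\delta\le1/2$ or $\beta=0$, one of the processes $\pm\epsilon_t+C\sum_{i<t}n(i)^{-2}$ is a submartingale. It is bounded in $L^1$, because $n(\cdot)$ stays at each value it visits for a geometric time. This proves (a) in these cases.

Now let $\beta\ne0$ and $\delta\ne1/2$, so that $\Ew$ is finite. Take $\mathcal I=[a_1,a_2]\subset[0,1]\setminus\Ew$ with $a_1<a_2$. Suppose $\kappa>0$ on $\mathcal I$; the other sign is symmetric. By Theorem \ref{T1}(a), there is an $n^*$ such that
\begin{equation}\label{push}
\beta\epsilon_t(1-\epsilon_t)(2q_t-1)\ge\gamma\qquad\text{if }\epsilon_t\in\mathcal I\text{ and }n(t)\ge n^* .
\end{equation}
In this region $n_1(t)-a_1n(t)$ has bounded increments and drift at least $\gamma$. So for small $\lambda>0$, the process $\exp(-\lambda(n_1(t)-a_1n(t)))$ is a supermartingale until $\epsilon_t$ leaves $\mathcal I$.

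Let $\mathcal B_t$ be the event that $n(t)\ge n^*$, that $\epsilon_t$ lies in the upper half of $\mathcal I$, and that the next exit from $\mathcal I$ is to the left. Optional stopping gives $P_t(\mathcal B_t)\le\exp(-\gamma n(t))$. Therefore
\begin{equation}\label{bar}
\sum_tP(\mathcal B_t)\le\exp(-\gamma n_0)\sum_t\big(E\exp(-\gamma\Nw)\big)^t\le C\exp(-\gamma n_0).
\end{equation}
Take $n^*>2J/(a_2-a_1)$. Then every downward crossing of $\mathcal I$ that starts with $n(t)\ge n^*$ contains a time at which $\mathcal B_t$ occurs. By the Borel--Cantelli lemma, there are finitely many such crossings. This holds simultaneously for all such intervals with rational endpoints. Since $\Ew$ is finite, $\epsilon_t$ converges.

We have $n_1(t)/t\to\nu\epsilon_\infty$. By \eqref{drift} and the strong law, the time average of $\beta\epsilon_t(1-\epsilon_t)(2q_t-1)$ therefore tends to zero. By \eqref{push}, this forces $\epsilon_\infty\in\Ew$.

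Finally, in each interval adjacent to the attractor $a$, choose $\mathcal I$ separating $\mathcal K\cup\{a\}$ from the far endpoint. Let $n_0\ge n^*$. By \eqref{bar}, with probability at least $1-C\exp(-\gamma n_0)$, none of these intervals is crossed outwards. Then $\epsilon_t$ stays in a compact subset of the basin, so $\epsilon_\infty=a$. Enlarging $C$ covers $n_0<n^*$. \eop

\noindent\textbf{Proof of Theorem \ref{T2}(d):}
Write $\Delta M=M_{t+1}-M_t$. A change requires a sampled agent to belong to the group counted by $M_t$. Hence
\begin{equation}\label{rare}
|\Delta M|\le J,\qquad P_t(\Delta M\ne0)\le2JM_t/n(t).
\end{equation}
Near $a$ we have $n_2(t)\ge M_t$, and $H$ is bounded away from zero. By \eqref{drift} and Theorem \ref{T1}(a), for each $\theta>0$ there are a level $L$ and a neighbourhood $\mathcal O$ of $a$ such that
\begin{equation}\label{mdrift}
\Big|E_t[\Delta M]-\nu\rho\frac{M_t}{n(t)}\Big|\le\theta\frac{M_t}{n(t)}\qquad\text{if }\epsilon_t\in\mathcal O\text{ and }M_t\ge L .
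\end{equation}

Let $f_t=\log(M_t+B)$ for a constant $B\ge2J$. By \eqref{rare}, $E_t[(f_{t+1}-f_t)^2]\le C/n(t)$, so the martingale part of $f_t$ is $o(\log t)$. Moreover,
\begin{equation}\label{logd}
0\le\frac{E_t[\Delta M]}{M_t+B}-E_t[f_{t+1}-f_t]\le\frac{C}{n(t)(M_t+B)},
\qquad\sum_{i<t}\frac1{n(i)}\sim\frac{\log t}\nu .
\end{equation}
On $\{\epsilon_\infty=a\}$, the drift of $f_t$ is eventually at most $(\nu\rho^++\theta+2J^2L/B)/n(t)$. Letting $B\to\infty$ and then $\theta\to0$ gives $\limsup\log M_t/\log t\le\rho^+$. An unbounded $M_t$ never vanishes, so this settles the case $\rho\le0$.

Let $\rho>0$, and take $\theta=\nu\rho/2$. By \eqref{rare} and \eqref{mdrift}, for small $\lambda>0$ the process $\exp(-\lambda M_t)$ is a supermartingale while $\epsilon_t\in\mathcal O$ and $M_t\ge L$. Fix $t_0$ and $k'>k\ge L$. Start at the first time after $t_0$ at which $M_t\ge k'$. The probability of later reaching a level at most $k$ without leaving $\mathcal O$ is at most $\exp(-\lambda(k'-k))$. Let $k'\to\infty$, and take a union over $t_0$ and $k$. We find that, almost surely on $\{\epsilon_\infty=a\}$, an unbounded $M_t$ tends to infinity. Then \eqref{logd} and \eqref{mdrift}, now with arbitrary $\theta$, give $\log M_t/\log t\to\rho$. At a repeller $\rho>1$, so this contradicts $M_t\le n(t)$.

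Finally let $0<b_n<1$, and fix $k$. If $1\le M_t\le k$ and $n(t)$ is large, then $P_t(\Delta M\ge1)\ge\gamma/n(t)$. Indeed, it suffices that one entrant sees a mixed pair and joins the small group, while no switcher comes from that group. Since $\sum_t1/n(t)=\infty$, a further change of $M_t$ occurs almost surely. By \eqref{rare}, it is upward with probability at least $\gamma/(2Jk)$. So $M_t$ later exceeds $k$ with conditional probability at least $(\gamma/(2Jk))^k$. By L\'evy's zero--one law, it almost surely does not remain in $[1,k]$ forever. \eop

\noindent\textbf{Drift near a regular threshold:}
The next estimates serve both Theorem \ref{T2}(c) and Theorem \ref{T3}. Let $\delta>1/2$ and $\beta\ne0$, let $a$ be a regular threshold, and put $\Omega_a=\{\epsilon_\infty=a\}$. Define
\[
Y_t=n_1(t)-a\,n(t)-\zeta^*\sqrt{n(t)},\qquad\mu_t=E_t[Y_{t+1}-Y_t],\qquad D_t=Y_{t+1}-Y_t-\mu_t .
\]
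The increments of $Y_t$ are bounded. Write $n=n(t)$, and suppose that $n$ is large and $\epsilon_t$ is close to $a$. By \eqref{drift} and Theorem \ref{T1}(b),
\begin{equation}\label{mu}
\mu_t=\frac{\nu Y_t}{n}+\beta\epsilon_t(1-\epsilon_t)\Big(2\mathsf q\big(\zeta^*+Y_t/\sqrt n\big)-1\Big)+\Ot(n^{-1/2}).
\end{equation}
The second term has the sign of $-\Lambda Y_t$ and absolute value at least $\gamma\min\{1,|Y_t|/\sqrt n\}$. It absorbs the first term, because $|Y_t|/n$ and $n^{-1/2}$ are both small. Thus
\begin{equation}\label{sign}
-\sgn(\Lambda Y_t)\,\mu_t\ge\gamma\min\{1,|Y_t|/\sqrt n\}-\Ot(n^{-1/2}).
\end{equation}
With probability bounded below, $\Nw_t\ge1$ and all sampled agents belong to $G_1$. In that case $Y_{t+1}-Y_t\ge(1-a)/2$. Therefore
\begin{equation}\label{noise}
E_t[(Y_{t+1}-Y_t)^2]\ge\gamma .
\end{equation}

By Azuma's inequality and the Borel--Cantelli lemma, almost surely for all large $t$,
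\begin{equation}\label{mod}
\Big|\sum_{i=l}^{l+k-1}D_i\Big|\le C\sqrt{k\log t}\qquad\text{whenever }l+k\le2t .
\end{equation}
On $\Omega_a$ we have $Y_t=o(t)$, and the following holds for all large $t$. Let $t^{1/4}\le h\le\sqrt t$ and $t/2\le l\le l+k\le2t$. If $Y_i\ge h$ for $l\le i<l+k$, then
\begin{equation}\label{star}
-\sgn(\Lambda)\,(Y_{l+k}-Y_l)\ge\frac{\gamma hk}{\sqrt t}-\frac{C\sqrt t\log t}{h}.
\end{equation}
Indeed, after decreasing $\gamma$, \eqref{sign} contributes at least $2\gamma h/\sqrt t$ per step. By the arithmetic--geometric mean inequality, the bound in \eqref{mod} is at most $\gamma hk/\sqrt t+C\sqrt t\log t/h$. The same statement holds with $-Y$ in place of $Y$.

\medskip
\noindent\textbf{Proof of Theorem \ref{T2}(c):}
Here $\Lambda<0$. Work on $\Omega_a$. Suppose that $t$ is large and $Y_t\ge2h$, where $t^{1/3}\le h\le\sqrt t$. Then $C\sqrt t\log t/h<h$. By \eqref{star} and induction, $Y_i\ge h$ throughout $[t,2t]$, and $Y_{2t}\ge\gamma h\sqrt t$.

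Consequently, $Y_t\ge2t^{1/3}$ implies $Y_{2t}\ge\gamma t^{5/6}\ge2\sqrt{2t}$, and a second application gives $Y_{4t}\ge2\gamma t$. This is incompatible with $Y_t=o(t)$. The same argument applies to $-Y$, so $|Y_t|\le2t^{1/3}$ eventually.

On the other hand, \eqref{sign} gives $Y_t\mu_t\ge-\Ot(t^{-1/2})$. With \eqref{noise}, this shows that $E_t[Y_{t+1}^2-Y_t^2]\ge\gamma/2$ eventually. The conditional variance of $Y_{t+1}^2-Y_t^2$ is $O(1+Y_t^2)=O(t^{2/3})$, so the martingale part of $Y_t^2$ is $o(t)$. Hence $\liminf Y_t^2/t>0$ almost surely on $\Omega_a$. This contradicts $|Y_t|\le2t^{1/3}$, so $P(\Omega_a)=0$. \eop

\noindent\textbf{Proof of Theorem \ref{T3}(a):}
Now $\Lambda>0$. Work on $\Omega_a$, and suppose $Y_t\ge h$ with $t$ large and $t^{1/4}\le h\le\sqrt t$. Let $l\ge t/2$ be the smallest integer such that $Y_i\ge h$ on $[l,t]$. If $l>\lceil t/2\rceil$, then $Y_l\le h+C$. So \eqref{star} gives one of the two bounds
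\[
Y_t\le h+C+\frac{C\sqrt t\log t}h,\qquad
Y_t\le Y_{\lceil t/2\rceil}-\frac{\gamma h\sqrt t}3+\frac{C\sqrt t\log t}h .
\]
First take $h=\sqrt t$. The second bound is negative because $Y_t=o(t)$, so the first must hold. Treating $-Y$ in the same way gives $Y_t=O(\sqrt t)$. Next take $h=t^{1/4}\sqrt{\log t}$. The second bound is again negative, and we get $Y_t=O(t^{1/4}\sqrt{\log t})$. Divide by $n(t)$. \eop

\noindent\textbf{Proof of Theorem \ref{T3}(b):}
On $\Omega_a$ we have $\sqrt{n(t)}(\epsilon_t-a)\to\zeta^*$ and $\mu_t\to0$. Let $Q_t$ be the value of $Q$ in round $t$. By Theorem \ref{T1}(b),
\[
E_t[2Q_t-1]\to0,\qquad E_t[(2Q_t-1)^2]\to4\operatorname{Var}\mathsf Q(\zeta^*).
\]
Also $E_t[D_t^2]=E_t[(W_t-a\Nw_t)^2]+o(1)$. The variable $W_t-a\Nw_t$ has one term for each entrant and each switcher. The second moment of each term tends to $a(1-a)$. Given the network, a term has mean $\beta_na(1-a)(2Q_t-1)+o(1)$ for an entrant, and the same with $\beta_s$ for a switcher. Distinct terms are conditionally independent, up to an $O(1/n(t))$ error from sampling the switchers without replacement. Expanding the square gives $E_t[D_t^2]\to V$ on $\Omega_a$. By \eqref{noise}, $V>0$.

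Put $g_t=\Lambda/\sqrt{\nu t}$. Apply Taylor's formula in \eqref{mu}, using part (a) and the almost sure bound $n(t)=\nu t+\Ot(\sqrt t)$. On $\Omega_a$ this gives
\[
Y_{t+1}=(1-g_t)Y_t+D_t+\Ot(t^{-1/2}),
\]
with a constant that may depend on the sample path. Fix $t_0$ with $g_{t_0}<1$, and let $\Pi_{i,t}=\prod_{l=i+1}^{t-1}(1-g_l)$ for $t_0\le i<t$. Telescoping gives $\sum_ig_i\Pi_{i,t}\le1$. Hence, on $\Omega_a$,
\begin{equation}\label{lin}
Y_t=\sum_{i=t_0}^{t-1}\Pi_{i,t}D_i+\Ot(1).
\end{equation}
We have $\Pi_{i,t}\le(1-g_t)^{t-1-i}$, and the ratio of the two sides tends to one uniformly when $t-i=O(\sqrt t)$. Therefore
\[
\sum_i\Pi_{i,t}^2\sim\frac1{2g_t}=\frac{\sqrt{\nu t}}{2\Lambda}.
\]

Let $\iota_i=1_{\{|Y_i|\le i^{1/3}\}}$. Since $\epsilon_t$ converges, part (a) shows that $\iota_i\to1_{\Omega_a}$ almost surely. The martingale differences $(\nu t)^{-1/4}\Pi_{i,t}\iota_iD_i$ are bounded by $Ct^{-1/4}$. The sum of their conditional variances tends almost surely to $1_{\Omega_a}V/(2\Lambda)$.

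We use the following case of \cite[Corollary 3.1]{HH}. Suppose that a martingale difference array is adapted to one filtration and is bounded by constants tending to zero. Suppose also that its summed conditional variances converge in probability to a finite $\Theta^2$. Then its row sums converge stably to $\Theta U$, where $U$ is an independent standard normal variable.

Stable convergence permits conditioning on $\Omega_a$. On that event, inserting $\iota_i$ changes only finitely many terms of \eqref{lin}. Hence $Y_t/n(t)^{1/4}$ has the stated conditional limit. \eop

\noindent\textbf{Proof of Theorem \ref{T3}(c):}
Set $P^d_t=0$ if $G_2$ is empty, and let $f$ be continuous on $[0,1]$. By part (a) and Theorem \ref{T1}(b), on $\Omega_a$ the sequence $E_t[f(P^d_t)]$ converges to the integral of $f$ under the stated law. By the strong law, the time average of $f(P^d_t)$ has the same limit. Apply this to a countable dense set of functions $f$. \eop

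\noindent\textbf{The reduced model and proof of Theorem \ref{T3}(d):}
The proof of Theorem \ref{T2} uses the returns only through Theorem \ref{T1}(a) and \eqref{sign}. The former is trivial when $q_t=q^\infty(\epsilon_t)$. For the latter, take $Y_t=n_1(t)-a\,n(t)$. Near $a$, equation \eqref{drift} gives the stronger bound
\[
-\sgn(\Lambda Y_t)\,\mu_t\ge\gamma\qquad\text{whenever }Y_t\ne0 .
\]
So Theorem \ref{T2} holds for the reduced model. By \eqref{mod}, inequality \eqref{star} now holds for $h=1$ with right-hand side $\gamma k-C\log t$. At an attractor, the argument for part (a) then gives $Y_t=O(\log t)$. \eop

\end{document}
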